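\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[Simplex-volume interactions on arbitrary networks]{Simplex-volume interaction model on arbitrary networks:\\ an exact criterion and sharp rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cV}{\mathcal V}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\begin{abstract}
Kim, Park and Shim proved that the gradient flow of the sum of the squared volumes of all $n$-simplices on $N$ particles drives the particles to an $(n-1)$-dimensional affine subspace. We determine all weighted networks of simplices for which this remains true: every partition of the particles into $n+1$ nonempty groups must admit a simplex with one vertex in each group. On each such network we find the order of convergence of every solution, and we prove that the convergence is exponential for an open set of initial data of full measure. On every other network the conclusion fails for a nonempty open set of initial data. In particular, a fraction $(2+o(1))/N$ of the simplices is necessary and, if well chosen, sufficient. We also prove convergence, with rates, on switching networks, where one simplex at a time is enough.
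\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

Since the work of Winfree \cite{Wi} and Kuramoto \cite{Ku}, a basic problem in collective dynamics has been to decide which interactions are needed for a group to organize itself. The answer is well known for the linear consensus model on a weighted undirected graph,
\begin{equation}\label{linear}
\dot x_i=\sum_{j=1}^N w_{ij}(x_j-x_i),\qquad x_i\in\bbr^d,\quad i\in[N]:=\{1,\dots,N\}.
\end{equation}
All solutions of \eqref{linear} reach consensus if and only if the graph is connected, and the rate is controlled by its algebraic connectivity \cite{Fi,OM}.

Kim, Park and Shim \cite{KPS} obtained a higher-order version of \eqref{linear} by replacing lengths of edges with volumes of $n$-simplices. We study their model on a general \emph{network}, that is, a family $\cS$ of $(n+1)$-element subsets of $[N]$, called simplices. Given weights $w_\sigma>0$ and masses $m_i>0$ with $\sum_i m_i=1$, the system is
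\begin{equation}\label{model}
m_i\dot x_i=-\nabla_{x_i}\cV(X),\qquad
\cV(X):=\frac12\sum_{\sigma\in\cS}w_\sigma\Vol_n(x_j:j\in\sigma)^2,
\end{equation}
where $X=(x_1,\dots,x_N)$ and $X(0)=X^0$. We call $X$ \emph{flat} if its points lie in one $(n-1)$-dimensional affine subspace.

The main theorem of \cite{KPS}, Theorem 3.1, states that every solution converges to a flat configuration when all $\binom N{n+1}$ simplices are present, with equal weights and masses. In this all-to-all case the potential is a function of the covariance matrix \cite{PWZ}. Using this fact, the same authors \cite[Theorem 1.2]{KPS2} recently identified the limiting subspace and found sharp exponential and algebraic rates, for all initial measures with finite second moment. They added diffusion in \cite{KPS3}. For incomplete networks, \cite[Theorem 4.1]{KPS} says that each simplex of $\cS$ degenerates, which does not give a common subspace. This leads to the following question.

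\begin{quote}
(Q): On which networks do the particles reach a common $(n-1)$-dimensional affine subspace, and how fast?
\end{quote}

The earlier arguments are specific to all-to-all coupling. The proof in \cite{KPS} rests on the monotonicity of all pairwise distances, which fails already for \eqref{linear} on a path. The proof in \cite{KPS2} rests on a closed equation for the covariance matrix, and on a general network there is no such equation (Remark \ref{R:closed}).

We answer (Q) in three steps. First, the conclusion of \cite[Theorem 3.1]{KPS} holds if and only if $\cS$ is \emph{tight} in the sense of Arocha, Bracho and Neumann-Lara \cite{ABN}: for every partition of $[N]$ into $n+1$ nonempty classes, some simplex of $\cS$ meets all the classes (Theorem \ref{T:criterion}). Tightness is needed even for a dense set of initial data, which disproves the generic statement in \cite[Corollary 4.1]{KPS}. Second, the sharp rates that \cite{KPS2} gives for all-to-all coupled particles hold on every tight network, for all weights and masses (Theorem \ref{T:rates}), and the algebraic rates occur only on a null set (Theorem \ref{T:generic}). Third, convergence persists on switching networks which are tight only after integration in time (Theorem \ref{T:switch}). This covers the random batch setting mentioned, but not treated, in \cite[Section 4]{KPS}. All our results concern finitely many particles.

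Section \ref{sec:2} introduces the analogue of the algebraic connectivity for \eqref{model}. Section \ref{sec:3} contains the main theorems. Sparse, random and switching networks are discussed in Section \ref{sec:4}, and Section \ref{sec:5} is a short summary. The longer proofs are in the appendices.

\medskip
\noindent\textbf{Notations.} We assume $2\le n\le d$ and $N\ge n+1$. The case $n=1$ is the linear model, and every configuration is flat if $n>d$ or $N\le n$. We write $f\asymp g$ if $f/g$ stays between two positive constants for large $t$. These constants, and those denoted by $c$ and $C$, may depend on the system and on $X^0$.

\section{The model and its connectivity}\label{sec:2}

Since $\cV$ is translation invariant, $\sum_i m_ix_i$ is conserved, and we take it to be zero. Put
\[
E:=\Big\{u\in\bbr^N:\sum_i m_iu(i)=0\Big\},\qquad \langle u,v\rangle:=\sum_i m_iu(i)v(i).
\]
We identify $X$ with the linear map $\xi\mapsto(x_i\cdot\xi)_{i\in[N]}$ from $\bbr^d$ to $E$. These maps form a Euclidean space $\cH$ with norm $\|X\|^2=\sum_i m_i|x_i|^2$, in which \eqref{model} reads $\dot X=-\nabla\cV(X)$. The rank of $X$ is the dimension of the affine hull of the particles.

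Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of the covariance matrix $\Sigma:=X^*X=\sum_i m_ix_ix_i^\top$. For $I\subset[d]$ and $j\in[d]$ we write
\[
\lambda_I:=\prod_{a\in I}\lambda_a,\qquad e_j:=\sum_{|I|=j}\lambda_I,\qquad e_0:=1,\qquad T_j:=\sum_{a\ge j}\lambda_a .
\]
Thus $X$ is flat if and only if $e_n=0$. By the Eckart--Young theorem, $T_n$ is the squared distance from $X$ to the set of flat configurations. We have
\begin{equation}\label{eT}
\frac1jT_je_{j-1}\le e_j\le T_je_{j-1},\qquad\text{and hence}\qquad \frac1{j!}T_1\cdots T_j\le e_j\le T_1\cdots T_j .
\end{equation}
The lower bound follows from $je_j=\sum_{|J|=j-1}\lambda_J\sum_{a\notin J}\lambda_a$. The upper bound holds because the largest element of a $j$-subset of $[d]$ is at least $j$.

For $\sigma=\{i_0<\dots<i_n\}$ and $u_1,\dots,u_n\in E$, set
\[
D_\sigma(u_1,\dots,u_n):=\frac1{n!}\det\big(u_a(i_b)-u_a(i_0)\big)_{a,b=1}^n,\qquad
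D:=(\sqrt{w_\sigma}D_\sigma)_{\sigma\in\cS}.
\]
The map $D:E^n\to\bbr^{\cS}$ is multilinear and alternating. Define
\[
\gamma:=\min|D(u_1,\dots,u_n)|^2,\qquad \Gamma:=\max|D(u_1,\dots,u_n)|^2,
\]
where $(u_1,\dots,u_n)$ ranges over the orthonormal $n$-frames of $E$. For $n=1$, the number $\gamma$ would be the weighted algebraic connectivity. By the Gram--Schmidt process, $|D(u_1,\dots,u_n)|\le\sqrt\Gamma\prod_a\|u_a\|$ for arbitrary $u_a\in E$.

For any orthonormal basis $\xi_1,\dots,\xi_d$ of $\bbr^d$, the Cauchy--Binet formula gives
\begin{equation}\label{CB}
2\cV(X)=\sum_{|I|=n}q_I,\qquad q_I:=\big|D\big((X\xi_a)_{a\in I}\big)\big|^2 .
\end{equation}
If $\Sigma\xi_a=\lambda_a\xi_a$ for all $a$, then the vectors $X\xi_a$ are orthogonal and $\|X\xi_a\|^2=\lambda_a$. In such an eigenbasis,
\begin{equation}\label{compare}
\gamma\lambda_I\le q_I\le\Gamma\lambda_I,\qquad\text{so that}\qquad \gamma e_n\le2\cV\le\Gamma e_n .
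\end{equation}

Given a partition of $[N]$ into $n+1$ nonempty classes, we call an $(n+1)$-set \emph{rainbow} if it meets every class.

\begin{proposition}\label{P:tight}
The following are equivalent: \textup{(i)} $\cS$ is tight; \textup{(ii)} every zero of $\cV$ is flat; \textup{(iii)} $\gamma>0$.
\end{proposition}

\begin{proof}
Assume (i) and let $X$ be non-flat. We use a chain of flats, a standard device in matroid theory. Choose affinely independent points $x_{i_0},\dots,x_{i_n}$. For $0\le j<n$, let $P_j$ be the affine hull of $x_{i_0},\dots,x_{i_j}$, and put $P_{-1}=\emptyset$, $P_n=\bbr^d$. The nonempty sets
\[
A_j:=\{i:x_i\in P_j\setminus P_{j-1}\},\qquad 0\le j\le n,
\]
partition $[N]$, so $\cS$ contains a rainbow simplex. Its vertex in $A_j$ lies outside $P_{j-1}$, which contains its vertices in $A_0,\dots,A_{j-1}$. Hence this simplex has positive volume, and (ii) holds.

Conversely, suppose that some partition has no rainbow simplex in $\cS$. Place its classes at $n+1$ affinely independent points. Every simplex of $\cS$ then has two coincident vertices, so we obtain a non-flat zero of $\cV$.

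Finally, (iii) implies (ii) by \eqref{compare}. If $\gamma=0$, take a minimizing frame and define $X\xi_a=u_a$ for $a\le n$ and $X\xi_a=0$ for $a>n$. Then $X$ has rank $n$, and $\cV(X)=0$ by \eqref{CB}.
\end{proof}

\begin{example}\label{E:networks}
\textup{(1)} The all-to-all model of \cite{KPS} with coupling strength $\kappa>0$ is the case $m_i=1/N$ and $w_\sigma=\kappa\, n!/N^{n+1}$ for all $\sigma$. The Cauchy--Binet formula for the matrix with columns $\mathbf 1,u_1,\dots,u_n$ gives $\gamma=\Gamma=\kappa/n!$.

\noindent\textup{(2)} The reduced system \cite[(4.2)]{KPS}, in which each particle averages over its own simplices, is the case of equal weights and masses proportional to the degrees.

\noindent\textup{(3)} The $\binom{N-1}{n}$ simplices containing one fixed particle form a tight network.
\end{example}

\section{Emergent behaviors}\label{sec:3}

We begin with a dissipation estimate. It replaces the closed covariance equation, and its constants do not depend on the network.

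\begin{lemma}\label{L:diss}
On any network, solutions of \eqref{model} are global and bounded, and the following hold.
\begin{enumerate}
\item $\Sigma(t)$ is non-increasing as a quadratic form, and $\frac{\dd}{\dd t}\operatorname{tr}\Sigma=-4n\cV$.
\item For almost every $t$, all $a\in[d]$ and all $j\in[n]$,
\begin{equation}\label{tails}
0\le-\dot\lambda_a\le4\cV,\qquad 4\cV\le-\dot T_j\le4n\cV .
\end{equation}
\item $\|\nabla\cV\|^2\le2n\Gamma e_{n-1}\cV$.
\item If $X^0$ is not flat, then $T_n(t)>0$ for all $t$. If moreover $T_n(t)\to0$ and exactly $r$ eigenvalues have a positive limit, then
\begin{equation}\label{orders}
T_n\le T_j\le nT_n\quad(r<j\le n),\qquad e_n\asymp T_n^{\,n-r},\qquad e_{n-1}\asymp T_n^{\,n-1-r}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

On a tight network, the remaining length of a trajectory is comparable to its distance from the flat configurations.

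\begin{lemma}\label{L:length}
If $\cS$ is tight, every solution converges to a flat configuration $X^\infty$, and for all $t>0$,
\begin{equation}\label{length}
\sqrt{T_n(t)}\le\|X(t)-X^\infty\|\le n\sqrt{\frac\Gamma\gamma}\sqrt{T_n(t)},\qquad
T_n(t)\le\Big(\frac{n!}{2(n-1)\gamma t}\Big)^{\frac1{n-1}}.
\end{equation}
\end{lemma}

\begin{proof}
Flat configurations minimize $\cV$ and are stationary, so let $X^0$ be non-flat. By \eqref{tails}, \eqref{compare} and \eqref{eT},
\[
-\dot T_n\ge4\cV\ge2\gamma e_n\ge\frac{2\gamma}{n!}T_n^{\,n}.
\]
Integration gives the bound on $T_n$. Next, Lemma \ref{L:diss}(3), \eqref{eT} and \eqref{compare} yield
\[
T_n\|\nabla\cV\|^2\le2n^2\Gamma e_n\cV\le4n^2\frac\Gamma\gamma\cV^2 .
\]
Since $4\cV\le-\dot T_n$, we obtain $\|\dot X\|\le-n\sqrt{\Gamma/\gamma}\,\frac{\dd}{\dd t}\sqrt{T_n}$ almost everywhere. Integrating over $[t,\infty)$ proves the convergence and the upper bound. The limit is flat because $T_n\to0$, and this gives the lower bound.
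\end{proof}

Note that the resulting bound on $\|X(t)-X^\infty\|$ is independent of $X^0$ and $d$, and depends on the network only through $\gamma$ and $\Gamma$. We can now answer the first half of (Q).

\begin{theorem}[Criterion for emergence]\label{T:criterion}
For any positive weights and masses, the following are equivalent.
\begin{enumerate}
\item $\cS$ is tight.
\item For every solution of \eqref{model}, there is an $(n-1)$-dimensional affine subspace $P^\infty$ such that each $x_i(t)$ converges to a point of $P^\infty$.
\item The conclusion of \textup{(2)} holds for a dense set of initial data.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma \ref{L:length} shows that (1) implies (2), and (2) implies (3). Suppose that $\cS$ is not tight. By Proposition \ref{P:tight}, $\cV$ has a non-flat zero $X_*$. We follow the usual proof that a minimum of an analytic function is stable \cite{AK}. By the \L ojasiewicz inequality \cite{Lo}, there are $c,\varepsilon>0$ and $\theta\in(0,1)$ such that $\|\nabla\cV\|\ge c\cV^{1-\theta}$ on the closed ball $B$ of radius $\varepsilon$ about $X_*$. After decreasing $\varepsilon$, this ball contains no flat configuration. While a non-stationary solution stays in $B$,
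\[
-\frac{\dd}{\dd t}\cV^\theta=\theta\cV^{\theta-1}\|\nabla\cV\|^2\ge c\theta\|\dot X\| .
\]
Hence a solution with $\|X^0-X_*\|+\cV(X^0)^\theta/(c\theta)<\varepsilon$ never leaves $B$. This condition defines an open neighborhood of $X_*$, so (3) fails.
\end{proof}

The next theorem gives the order of convergence of each solution and locates its limit. Superscripts $0$ and $\infty$ refer to $X^0$ and $X^\infty$.

\begin{theorem}[Sharp rates]\label{T:rates}
Let $\cS$ be tight, let $X^0$ be non-flat, and let $r\le n-1$ be the rank of $X^\infty$.
\begin{enumerate}
\item If $r=n-1$, put $\Lambda:=\lambda_1^\infty\cdots\lambda_{n-1}^\infty>0$. Then
\[
\|X(t)-X^\infty\|\asymp e^{-\nu t}\qquad\text{for some }\nu\in[\gamma\Lambda,\Gamma\Lambda].
\]
\item If $r\le n-2$, then
\[
\|X(t)-X^\infty\|\asymp t^{-\frac1{2(n-1-r)}}.
\]
\item Every affine subspace $P^\infty$ containing the limit points satisfies
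\[
\sum_i m_i\operatorname{dist}(x_i^0,P^\infty)^2\le n\min_P\sum_i m_i\operatorname{dist}(x_i^0,P)^2,
\]
where $P$ ranges over the $(n-1)$-dimensional affine subspaces.
\item If $X^0$ has rank $n$, then $\Sigma^\infty=\Sigma^0-\lambda_n^0\Pi$, where $\Pi$ is the orthogonal projection onto the range of $\Sigma^0$. In particular, every $r\in\{0,\dots,n-1\}$ occurs on every tight network.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\begin{remark}\label{R:closed}
For all-to-all coupling, \textup{(1)} and \textup{(2)} give the rates of \cite[Theorem 1.2]{KPS2} for the particle system, with $\nu=\kappa\Lambda/n!$. If $\gamma<\Gamma$, a minimizing and a maximizing frame give two configurations with the same $\Sigma$ and different values of $\frac{\dd}{\dd t}\operatorname{tr}\Sigma=-4n\cV$. Thus $\Sigma$ satisfies no closed equation. Nevertheless, for $d=n$, part \textup{(4)} shows that all tight networks select the same limiting covariance.
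\end{remark}

In the all-to-all case, algebraic decay occurs exactly when $\lambda_{n-1}^0=\lambda_n^0>0$ \cite{KPS2}, which is visibly exceptional. For a general network and $d>n$ we have no formula for $r$. We show instead that every way of collapsing to a lower dimension is unstable.

\begin{theorem}[Generic exponential convergence]\label{T:generic}
Let $\cS$ be tight. The initial data for which $X^\infty$ has rank exactly $n-1$ form an open set of full Lebesgue measure. This set contains all data with $\lambda_{n-1}^0>\lambda_n^0+\dots+\lambda_d^0$, and all solutions starting in it converge exponentially.
\end{theorem}

\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

\section{Reduced models}\label{sec:4}

We now ask how many simplices can be removed. The reduction proposed in \cite{KPS} keeps only $O(N)$ of them, and Theorem \ref{T:criterion} shows that this is too few.

\begin{example}\label{E:book}
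Let $N\ge n+2$ and $\cS=\{[n]\cup\{i\}:n<i\le N\}$. A partition with $1$ and $2$ in the same class has no rainbow simplex in $\cS$. Hence the solutions from a nonempty open set of initial data do not approach any $(n-1)$-dimensional affine subspace. This disproves \cite[Corollary 4.1]{KPS}, which asserts such convergence for generic data. The proof given there needs $x_1^\infty,\dots,x_n^\infty$ to be affinely independent, and this fails on our open set.
\end{example}

The correct counts follow by combining Section \ref{sec:3} with known results on hypergraphs.

\begin{corollary}\label{C:sparse}
Fix $n\ge2$.
\begin{enumerate}
\item The least size of a network on which all solutions converge to flat configurations is $\frac{2+o(1)}N\binom N{n+1}$ as $N\to\infty$. For $n=2$ it is exactly $\lceil N(N-2)/3\rceil$.
\item For $m_i=1/N$ and $\kappa>0$, there is a weighted network with at most $4\binom{N-1}n$ simplices and $\kappa/n!\le\gamma\le\Gamma\le9\kappa/n!$. On it, the bounds \eqref{length} are uniform in $N$.
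\item Keep each simplex independently with probability $p=(n\log N+\omega_N)/N$. The probability that all solutions converge to flat configurations tends to $1$ if $\omega_N\to\infty$, and to $0$ if $\omega_N\to-\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) By Theorem \ref{T:criterion}, the number in question is the least size of a tight $(n+1)$-uniform hypergraph on $N$ vertices. The stated asymptotics for this number are due to Bujt\'as and Tuza \cite{BT}, and its exact value for $n=2$ is proved in \cite{DLRZ}.

(2) We use the theorem of Batson, Spielman and Srivastava \cite{BSS} in the following form. For finitely many linear forms $f_\sigma$ on an $M$-dimensional real space, there are $s_\sigma\ge0$, at most $4M$ of them nonzero, such that $\sum f_\sigma^2\le\sum s_\sigma f_\sigma^2\le9\sum f_\sigma^2$. Apply this to the forms $\sqrt{w_\sigma}D_\sigma$ of Example \ref{E:networks}(1) on $\bigwedge^nE$, where $M=\binom{N-1}n$.

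(3) Let $K$ be the complex with complete $(n-1)$-skeleton and $n$-faces $\cS$. If $\omega_N\to\infty$, then $H^{n-1}(K;\mathbb Z_2)=0$ with probability tending to $1$ \cite{LM,MW}. This vanishing implies tightness. Indeed, given a partition $A_0,\dots,A_n$, let $\alpha$ be the indicator of the $n$-sets meeting each of $A_1,\dots,A_n$. In the complete complex, its coboundary modulo $2$ is the indicator of the rainbow sets. This is nonzero, so $\alpha$ is not a coboundary. Therefore $\alpha$ is not a cocycle of $K$, and $\cS$ contains a rainbow simplex.

If $\omega_N\to-\infty$, let $U$ count the $n$-sets contained in no simplex of $\cS$. Then $\mathbb EU=\binom Nn(1-p)^{N-n}\to\infty$. Two distinct $n$-sets lie together in at most one $(n+1)$-set, so $\mathbb E[U(U-1)]\le(\mathbb EU)^2/(1-p)$. By Chebyshev's inequality, $U>0$ with probability tending to $1$. The singletons of such an $n$-set, together with its complement, form a partition with no rainbow simplex in $\cS$.
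\end{proof}

Thus a fixed network needs on the order of $N^n$ simplices. As for linear consensus \cite{Mo}, far fewer are needed at any one time if the network may change. In the next theorem, \eqref{model} is understood for almost every $t$.

\begin{theorem}[Switching networks]\label{T:switch}
For each $(n+1)$-set $\sigma$, let $w_\sigma:[0,\infty)\to[0,\infty)$ be bounded and measurable. Suppose that there are $L,\delta>0$ such that the network
\[
\cS_\ell:=\Big\{\sigma:\int_{\ell L}^{(\ell+1)L}w_\sigma(t)\,\dd t\ge\delta\Big\}
\]
is tight for a set of integers $\ell\ge0$ of positive lower density. Then every solution of \eqref{model} converges to a flat configuration $X^\infty$. If $X^0$ is non-flat and $X^\infty$ has rank $r$, then
\[
\|X(t)-X^\infty\|\le Ce^{-ct}\quad\text{if }r=n-1,\qquad
\|X(t)-X^\infty\|\asymp t^{-\frac1{2(n-1-r)}}\quad\text{if }r\le n-2 .
\]
\end{theorem}

\begin{proof}
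See Appendix \ref{app:D}.
\end{proof}

\begin{example}
In the spirit of the random batch method \cite{JLL}, fix $h>0$. On each interval $[jh,(j+1)h)$, give weight $1$ to a single simplex, chosen uniformly and independently, and weight $0$ to the others. Take $\delta=h$ and $L=h\binom N{n+1}$. The events that $\cS_\ell$ is complete are independent and have the same positive probability. By the law of large numbers, Theorem \ref{T:switch} applies almost surely, to all initial data simultaneously.
\end{example}

\section{Conclusion}\label{sec:5}

Tightness plays the role for the simplex-volume model that connectedness plays for linear consensus. It is necessary and sufficient for the emergence of a common $(n-1)$-dimensional affine subspace. Under this condition alone, the dimension of the limit determines the type of decay, and almost every solution converges exponentially. We have not found a formula for the limiting subspace on a general network when the initial rank exceeds $n$. We also do not know whether Theorem \ref{T:generic} extends to switching networks.

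\appendix

\section{Proof of Lemma \ref{L:diss}}\label{app:A}

(1) Fix an orthonormal basis. Multiplying the column $X\xi_a$ by $1+s$ multiplies $q_I$ by $(1+s)^2$ if $a\in I$, and leaves it unchanged otherwise. Differentiating \eqref{CB} at $s=0$ gives $\langle\nabla\cV,X\xi_a\xi_a^\top\rangle=\sum_{I\ni a}q_I$. Hence
\begin{equation}\label{column}
\frac{\dd}{\dd t}\,\xi_a^\top\Sigma\xi_a=\frac{\dd}{\dd t}\|X\xi_a\|^2=-2\sum_{I\ni a}q_I\le0 .
\end{equation}
Since the basis is arbitrary, $\Sigma$ is non-increasing. Summing over $a$ gives the formula for $\operatorname{tr}\Sigma=\|X\|^2$, so solutions are bounded and global.

(2) The functions $T_j$ are locally Lipschitz in $t$. Let $t_0>0$ be a time at which all of them are differentiable and \eqref{model} holds, and take an ordered eigenbasis of $\Sigma(t_0)$. By Ky Fan's principle, $T_j(t)\le\sum_{a\ge j}\|X(t)\xi_a\|^2$, with equality at $t_0$. The two sides therefore have the same derivative at $t_0$, and \eqref{column} gives
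\begin{equation}\label{exact}
-\dot T_j=2\sum_{|I|=n}\big|I\cap\{j,\dots,d\}\big|\,q_I,\qquad -\dot\lambda_a=2\sum_{I\ni a}q_I .
\end{equation}
For $j\le n$, the cardinality in \eqref{exact} lies between $1$ and $n$. Now \eqref{tails} follows from \eqref{CB}.

(3) Differentiate \eqref{CB} in a direction $Y\in\cH$, using an eigenbasis of $\Sigma$. Multilinearity and the Cauchy--Schwarz inequality give
\[
|\langle\nabla\cV,Y\rangle|\le\sqrt\Gamma\sum_{a=1}^d\sum_{I\ni a}\sqrt{q_I}\,\sqrt{\lambda_{I\setminus\{a\}}}\,\|Y\xi_a\|
\le\sqrt\Gamma\,(2n\cV)^{1/2}\big(e_{n-1}\|Y\|^2\big)^{1/2}.
\]

(4) Flat configurations are stationary, so by uniqueness a non-flat solution stays non-flat. Suppose that $T_n\to0$. For $r<j\le n$ we have $T_j\to0$, and $-\dot T_j\le-n\dot T_n$ by \eqref{tails}. Integrating over $[t,\infty)$ gives $T_j\le nT_n$, while $T_n\le T_j$ is trivial. For $j\le r$ we have $T_j\asymp1$. The rest of \eqref{orders} follows from \eqref{eT}. \qed

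\section{Proof of Theorem \ref{T:rates}}\label{app:B}

By \eqref{tails}, \eqref{compare} and \eqref{orders},
\[
-\dot T_n\asymp\cV\asymp e_n\asymp T_n^{\,n-r}\qquad\text{almost everywhere}.
\]
If $r\le n-2$, integration gives
\begin{equation}\label{algebraic}
T_n(t)\asymp t^{-1/(n-1-r)},
\end{equation}
and (2) follows from \eqref{length}.

Let $r=n-1$. By \eqref{tails}, $0\le\lambda_a(t)-\lambda_a^\infty\le T_n(t)$ for all $a$. Consider \eqref{exact} with $j=n$. The sets $I=[n-1]\cup\{a\}$, $a\ge n$, are counted once, and their products $\lambda_I$ sum to $\lambda_1\cdots\lambda_{n-1}T_n$. Every other $I$ has at least two elements $\ge n$, so $\lambda_I=O(T_n^2)$. Thus \eqref{compare} gives
\[
2\gamma\Lambda\le-\dot T_n/T_n\le2\Gamma\Lambda+CT_n .
\]
The first inequality shows that $T_n$ is integrable. Integrating both and using \eqref{length}, we find that $Y:=X-X^\infty$ satisfies
\begin{equation}\label{twosided}
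ce^{-\Gamma\Lambda t}\le\|Y(t)\|\le Ce^{-\gamma\Lambda t}.
\end{equation}
Let $A$ be the Hessian of $\cV$ at $X^\infty$. Then $\dot Y=(-A+R(t))Y$, where
\[
R(t):=A-\int_0^1\nabla^2\cV(X^\infty+sY(t))\,\dd s=O(\|Y(t)\|)
\]
is integrable. Let $(v_j)$ be an orthonormal eigenbasis of the symmetric operator $A$, with eigenvalues $\nu_j$. By Levinson's theorem \cite[Chapter 1]{Ea}, a linear system of this form has a basis of solutions $e^{-\nu_jt}(v_j+o(1))$. Since $Y\not\equiv0$, it follows that $\|Y\|\asymp e^{-\nu t}$ for some eigenvalue $\nu$. By \eqref{twosided}, $\nu\in[\gamma\Lambda,\Gamma\Lambda]$, which proves (1).

For (3), note that $P^\infty$ contains the center of mass $0$. Let $Q$ be the orthogonal projection onto $(P^\infty)^\perp$. Then $Q\Sigma^\infty=0$, and $\Sigma^0-\Sigma^\infty$ is positive semidefinite. Lemma \ref{L:diss} gives
\[
\sum_i m_i|Qx_i^0|^2=\operatorname{tr}\big(Q(\Sigma^0-\Sigma^\infty)\big)\le\operatorname{tr}(\Sigma^0-\Sigma^\infty)=4n\int_0^\infty\cV\,\dd t\le nT_n(0),
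\]
and $T_n(0)$ is the minimum in (3).

For (4), Lemma \ref{L:diss}(1) shows that $X(t)$ vanishes on $\ker X^0$. Extend any unit vector $\xi_1\perp\ker X^0$ to an orthonormal basis whose last $d-n$ vectors span $\ker X^0$. Only $q_{[n]}$ can be nonzero, so \eqref{column} gives $\xi_1^\top\dot\Sigma\xi_1=-4\cV$. Hence $\dot\Sigma=-4\cV\Pi$, and $\Sigma^\infty=\Sigma^0-s\Pi$ for some $s$. This matrix is positive semidefinite of rank less than $n$, which forces $s=\lambda_n^0$. Data with $\lambda_1^0=\dots=\lambda_r^0=2$ and $\lambda_{r+1}^0=\dots=\lambda_n^0=1$ give a limit of rank $r$. \qed

\section{Proof of Theorem \ref{T:generic}}\label{app:C}

By \eqref{tails}, the function $\lambda_{n-1}-T_n$ is non-decreasing in time, and its limit is $\lambda_{n-1}^\infty$. So $X^\infty$ has rank $n-1$ if and only if $\lambda_{n-1}(t)>T_n(t)$ for some $t\ge0$. This proves the openness and the sufficient condition. Exponential convergence follows from Theorem \ref{T:rates}(1).

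Flat data form a null set. It remains to fix $0\le r\le n-2$ and to show that the set $\mathcal B_r$ of non-flat data whose limit has rank $r$ is null. Put $k:=n-r\ge2$. The usual center-stable manifold argument for the avoidance of saddles (see \cite{LPP}) does not apply directly, since the limit is a global minimum of $\cV$ with vanishing Hessian. We first apply the classical technique of blowing up and rescaling time, after which the limit becomes a saddle.

\medskip
\noindent\textbf{Step 1: blow-up.} Let $\cM\subset\cH$ be the manifold of maps of rank $r$. Its normal space at $Z$ is
\[
\cN_Z=\{Y\in\cH:Z^*Y=0,\ YZ^*=0\}.
\]
On the open set $\{\lambda_r>\lambda_{r+1}\}$, define the smooth map $\pi(X):=X\Pi_r(X)$, where $\Pi_r(X)$ is the spectral projection of $X^*X$ for its $r$ largest eigenvalues. For $r=0$ we set $\lambda_0=\infty$ and $\pi=0$. Then
\[
\pi(X)\in\cM,\qquad X-\pi(X)\in\cN_{\pi(X)},\qquad\|X-\pi(X)\|^2=T_{r+1}.
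\]
Moreover, $\pi(Z+Y)=Z$ whenever $Z\in\cM$, $Y\in\cN_Z$ and $\|Y\|^2<\lambda_r(Z)$. In particular, $\Id-\dd\pi_Z$ is the orthogonal projection onto $\cN_Z$. Consider the manifold
\[
\widehat\cM:=\{(Z,\Theta,\rho):Z\in\cM,\ \Theta\in\cN_Z,\ \|\Theta\|=1,\ \rho\in\bbr,\ \rho^2<\lambda_r(Z)\}.
\]
The map $\Phi(Z,\Theta,\rho):=Z+\rho\Theta$ sends each of the parts $\{\rho>0\}$ and $\{\rho<0\}$ diffeomorphically onto $\{0<T_{r+1}<\lambda_r\}\subset\cH$.

Since $D$ is alternating, it vanishes when more than $r$ of its arguments lie in the range of $Z\in\cM$. By \eqref{CB}, the polynomial $Y\mapsto\cV(Z+Y)$ on $\cH$ therefore has no terms of degree less than $2k$. Let $F_Z$ be its homogeneous part of degree $2k$. Then
\[
G:=\rho^{1-2k}\nabla\cV(Z+\rho\Theta),\qquad W:=(\Id-\dd\pi_{Z+\rho\Theta})G
\]
extend smoothly to $\widehat\cM$, with $G=\nabla F_Z(\Theta)$ at $\rho=0$. Introduce a new time by $\dd\tau=\rho^{2k-2}\dd t$. Differentiating $Z=\pi(X)$ and $\rho\Theta=X-\pi(X)$ turns \eqref{model} into
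\begin{equation}\label{blowup}
Z'=-\rho\,\dd\pi_{Z+\rho\Theta}G,\qquad \Theta'=-W+\langle W,\Theta\rangle\Theta,\qquad \rho'=-\rho\langle W,\Theta\rangle .
\end{equation}
This smooth vector field is tangent to $\widehat\cM$ where $\rho\ne0$, and hence everywhere by continuity. Each sphere $S_Z:=\{(Z,\Theta,0):\Theta\in\cN_Z,\ \|\Theta\|=1\}$ is invariant, and on it \eqref{blowup} is the negative gradient flow of $F_Z|_{S_Z}$.

\medskip
\noindent\textbf{Step 2: convergence after the blow-up.} Let $X^0\in\mathcal B_r$. For large $t$, the solution lifts to $\widehat\cM\cap\{\rho>0\}$. By \eqref{orders}, \eqref{length} and \eqref{algebraic},
\[
\rho^2=T_{r+1}\asymp\|X-X^\infty\|^2\asymp t^{-1/(k-1)}.
\]
Hence $\dd\tau/\dd t\asymp1/t$ and $\tau\to\infty$. Also $Z\to X^\infty$ and $\rho\to0$.

We now use the theorem of Kurdyka, Mostowski and Parusi\'nski \cite{KMP}: if a nonconstant trajectory of an analytic gradient field converges to $X^\infty$, then $(X-X^\infty)/\|X-X^\infty\|$ has a limit. By Taylor's formula,
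\[
\rho\Theta=X-\pi(X)=(\Id-\dd\pi_{X^\infty})(X-X^\infty)+O(\|X-X^\infty\|^2).
\]
Thus $\rho\Theta/\|X-X^\infty\|$ converges, and its limit is nonzero because $\rho\asymp\|X-X^\infty\|$. Consequently $\Theta$ converges to some $\Theta^\infty$. The point $z:=(X^\infty,\Theta^\infty,0)$ is the limit of an orbit of \eqref{blowup} as $\tau\to\infty$, so it is an equilibrium. Finally, \eqref{orders} gives $T_k(\Theta)=T_n(X)/T_{r+1}(X)\ge1/n$, so $\Theta^\infty$ has rank at least $k$.

\medskip
\noindent\textbf{Step 3: instability.} Write $Z=X^\infty$ and $\Theta=\Theta^\infty$. Choose an orthonormal basis of $\bbr^d$ as follows. The vectors $\xi_1,\dots,\xi_r$ are eigenvectors of $Z^*Z$ spanning $(\ker Z)^\perp$. The vectors $\xi_{r+1},\dots,\xi_d\in\ker Z$ are eigenvectors of $\Theta^*\Theta$, with eigenvalues $\theta_{r+1}\ge\dots\ge\theta_d$. By Step 2, $\theta_n>0$. Every $Y\in\cN_Z$ vanishes on $\xi_1,\dots,\xi_r$, so \eqref{CB} gives
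\[
F_Z(Y)=\frac12\sum_{\substack{J\subset\{r+1,\dots,d\}\\|J|=k}}f_J(Y),\qquad
f_J(Y):=\big|D\big(Z\xi_1,\dots,Z\xi_r,(Y\xi_a)_{a\in J}\big)\big|^2 .
\]
For small $|s|$, define $\Theta_s$ by multiplying the columns $\Theta\xi_{r+1}$ and $\Theta\xi_{r+2}$ by $\sqrt{1+s/\theta_{r+1}}$ and $\sqrt{1-s/\theta_{r+2}}$, respectively. This is a smooth curve in the unit sphere of $\cN_Z$. The function $f_J(\Theta_s)$ is affine in $s$ unless $J$ contains both $r+1$ and $r+2$. Therefore
\[
\frac{\dd^2}{\dd s^2}F_Z(\Theta_s)=-\frac1{\theta_{r+1}\theta_{r+2}}\sum_{J\supset\{r+1,r+2\}}f_J(\Theta)<0 .
\]
The inequality is strict because $\gamma>0$ and, for $J=\{r+1,\dots,n\}$, the arguments of $D$ are nonzero and orthogonal. Since $z$ is a critical point of $F_Z|_{S_Z}$, the Hessian of this function at $z$ has a negative eigenvalue. As $S_Z$ is invariant, the linearization of \eqref{blowup} at $z$ has a positive eigenvalue.

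\medskip
\noindent\textbf{Step 4: the exceptional set.} Let $\mathcal E$ be the set of equilibria of \eqref{blowup} whose linearization has a positive eigenvalue. We apply the center-stable manifold theorem \cite[Theorem III.7]{Sh} to the local time-one map. It gives, for each $z\in\mathcal E$, an open neighborhood $U_z$ and an embedded $C^1$ disc $\Delta_z\subset\widehat\cM$ of positive codimension that contains every point whose forward orbit stays in $U_z$. Countably many of these neighborhoods, say $U_{z_1},U_{z_2},\dots$, cover $\mathcal E$.

If $X^0\in\mathcal B_r$, Steps 2 and 3 show that the lifted orbit eventually stays in some $U_{z_j}$. Hence $X(\ell)\in\Phi(\Delta_{z_j})$ for all large integers $\ell$. Writing $\varphi_\ell$ for the time-$\ell$ map of \eqref{model}, we obtain
\[
\mathcal B_r\subset\bigcup_{j,\ell\ge1}\varphi_\ell^{-1}\big(\Phi(\Delta_{z_j})\big).
\]
Each $\Phi(\Delta_{z_j})$ is null because $\dim\Delta_{z_j}<\dim\widehat\cM=\dim\cH$, and each $\varphi_\ell$ is a diffeomorphism onto its image. So $\mathcal B_r$ is null. \qed

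\section{Proof of Theorem \ref{T:switch}}\label{app:D}

Let $X^0$ be non-flat, and let $\cV_t$ be the potential with weights $w_\sigma(t)$. The proof of Lemma \ref{L:diss} applies unchanged, for almost every $t$, with $\cV_t$ in place of $\cV$ and with a uniform upper bound for $\Gamma$. In particular,
\begin{equation}\label{speed}
\|\dot X\|^2\le Ce_{n-1}\cV_t(X)\le Ce_{n-1}e_n,\qquad 0\le-\dot T_n\le Ce_n .
\end{equation}

We freeze the solution on each time window, as in persistence of excitation arguments for linear systems \cite{An}. Put
\[
t_\ell:=\ell L,\qquad a_\ell:=T_n(t_\ell),\qquad b_\ell:=\int_{t_\ell}^{t_{\ell+1}}\cV_t(X(t))\,\dd t .
\]
By \eqref{tails}, $4b_\ell\le a_\ell-a_{\ell+1}$. Since $e_{n-1}$ is bounded, \eqref{speed} and the Cauchy--Schwarz inequality give $\|X(t)-X(t_\ell)\|^2\le Cb_\ell$ on $[t_\ell,t_{\ell+1}]$. By \eqref{CB}, $\sqrt{\cV_t}$ is the norm of a polynomial map with bounded coefficients. It is therefore Lipschitz on bounded sets, uniformly in $t$. Hence $\cV_t(X(t_\ell))\le2\cV_t(X(t))+Cb_\ell$ on the same window, and
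\[
\int_{t_\ell}^{t_{\ell+1}}\cV_t(X(t_\ell))\,\dd t\le Cb_\ell .
\]
The left side is at least the potential at $X(t_\ell)$ of the network $\cS_\ell$ with all weights equal to $\delta$. There are finitely many tight networks on $[N]$, so Proposition \ref{P:tight} and \eqref{compare} give $c>0$ such that
\begin{equation}\label{window}
a_\ell-a_{\ell+1}\ge c\,e_n(t_\ell)\qquad\text{whenever $\cS_\ell$ is tight}.
\end{equation}
The sequence $a_\ell$ is non-increasing and $e_n\ge T_n^{\,n}/n!$, so $T_n\to0$. Let $r\le n-1$ be the number of eigenvalues with a positive limit, and put $p:=n-1-r$. By \eqref{orders} and \eqref{speed},
\[
e_n\asymp T_n^{\,p+1},\qquad\|\dot X\|\le CT_n^{\,p+1/2}.
\]

If $p=0$, then \eqref{window} gives $a_{\ell+1}\le(1-c)a_\ell$ for a set of $\ell$ of positive lower density. So $T_n$ and $\|\dot X\|$ decay exponentially, and $X$ converges exponentially to a limit of rank $n-1$.

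If $p\ge1$, convexity and \eqref{window} give
\[
a_{\ell+1}^{-p}-a_\ell^{-p}\ge p\,a_\ell^{-p-1}(a_\ell-a_{\ell+1})\ge c
\]
for such a set of $\ell$. Hence $T_n\le Ct^{-1/p}$ and $\|\dot X\|\le Ct^{-1-1/(2p)}$. It follows that $X$ converges to a limit of rank $r$, with $\|X(t)-X^\infty\|\le Ct^{-1/(2p)}$. Finally, $-\dot T_n\le CT_n^{\,p+1}$ gives $T_n\ge ct^{-1/p}$ for large $t$. The matching lower bound follows from $\|X-X^\infty\|\ge\sqrt{T_n}$. \qed

\end{document}
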